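# No Fixed Design Escapes the √n Sparsity Barrier: Sharp Thresholds for Variable Selection by Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a coefficient must be to be detected in the Gaussian linear model $Y=X\beta+\epsilon$, when $X$ is a given $n\times p$ matrix and false selections must be controlled for every $k$-sparse $\beta$. For every design with $p\ge 2n$, detection at the parametric rate is impossible unless $k=O(\sqrt n)$. For nearly orthogonal designs, we determine the detection threshold of each variable up to a constant factor. It is the value of an explicit convex program, and it is attained by a nonlinear debiasing procedure. For a typical Gaussian design the threshold has a closed form, with a transition at $k=\sqrt p$, whether or not the variance is known.

## 1 Introduction

A list of selected variables is most useful when it comes with a bound on the probability that it contains an irrelevant one. Ideally this bound holds for the design at hand and requires nothing of the signal except sparsity.

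For ordered variables, Rohart (2011), building on Baraud et al. (2003), obtained such a bound for any $p$. For non-ordered variables, his error bounds contain an additional term: the probability that a preliminary ranking misplaces a relevant variable. This term is not small when some coefficients are weak. Screening methods (Wasserman and Roeder, 2009) have the same limitation.

The debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014) needs no condition on the size of the coefficients. However, its bias bound is negligible only when the sparsity $k$ is $o(\sqrt n/\log p)$. Whether this restriction is necessary has been studied for random designs, with two different answers. Cai and Guo (2017) proved that it is necessary when the covariance of the design is unknown, by varying that covariance. When the covariance is known, it can be removed (Cai and Guo, 2017; Javanmard and Montanari, 2018), but the error probabilities are then averaged over the design.

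Neither result says what is possible for a given matrix $X$. Fixed-design optimality is understood for convex parameter sets (Donoho, 1994; Armstrong et al., 2020), and Chen et al. (2026) proved that sup-norm recovery needs about $k^2$ observations in a worst-case ("for all") model. We know of no corresponding lower bound under exact sparsity and independent Gaussian noise. This paper proves one for every design, and identifies the exact order of the threshold for a large class of designs.

We work in the model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N_n(0,\sigma^2I_n),\tag{1}$$
where the columns $X_1,\dots,X_p$ are deterministic and have Euclidean norm $1$. The parametric rate is then $\sigma$. For columns of norm $\sqrt n$, all thresholds below should be divided by $\sqrt n$. Let $J=\{j:\beta_j\ne0\}$ and $\Theta_k=\{\beta:|J|\le k\}$, with $1\le k\le p$. Fix $\alpha,\gamma>0$ such that $\Delta=1-\alpha-\gamma>0$. We study two thresholds.

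* $b_j(X,k)$ is the infimum of the $b$ for which some test, for all $\beta\in\Theta_k$, rejects with probability at most $\alpha$ if $\beta_j=0$, and at least $1-\gamma$ if $|\beta_j|\ge b\sigma$.
* $b(X,k)$ is the infimum of the $b$ for which some estimator $\hat J$ satisfies, for all $\beta\in\Theta_k$,
$$\mathbb P_\beta(\hat J\not\subset J)\le\alpha,\qquad \mathbb P_\beta\big(\hat J\supset\{j:|\beta_j|\ge b\sigma\}\big)\ge1-\gamma.$$

Procedures may be randomized and may use $X$, $k$ and $\sigma$. Clearly $b(X,k)\ge\max_j b_j(X,k)$. A confidence interval yields a test, so lower bounds on $b_j$ also apply to worst-case interval lengths and estimation errors.

We write $\Sigma=X^TX$, and $\Sigma^{\circ r}$ for its entrywise $r$-th power. The restricted isometry constant is $\delta_m=\max_{|S|\le m}\|\Sigma_{SS}-I\|_{\rm op}$. The letter $Z$ denotes a standard Gaussian variable, and $H_r$ the $r$-th orthonormal Hermite polynomial. Finally,
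$$\Psi(x)=\exp(x^2-x^{-2})\quad(x>0),\qquad\Psi(0)=0.$$

Section 2 treats arbitrary designs, Section 3 nearly orthogonal designs, and Section 4 Gaussian designs. All proofs are in Appendix A.

## 2 Arbitrary designs

### 2.1 A lower bound for each variable

We hide the contribution of $X_j$ behind a Poisson number of small coefficients on the other variables. The advantage of Poisson priors is that the distance between the two resulting mixtures is controlled by an expression linear in the intensities. Neither mixture has to be close to a Gaussian law, and this is why no assumption on $X$ is needed.

For a compactly supported finite signed measure $\tau$ on $\mathbb R$, let $|\tau|$ be its total variation norm and $m_r(\tau)$ its $r$-th moment. Put $Q(\tau)=\sum_{r\ge2}m_r(\tau)^2/r!$.

**Lemma 2.1.** *Let $\theta>0$, let $(\tau_i)_{i\ne j}$ be such measures, and define $D\ge0$ by*
$$D^2=\Big\|\theta X_j+\sum_{i\ne j}m_1(\tau_i)X_i\Big\|^2+\sum_{r\ge2}\frac1{r!}\sum_{i,l\ne j}m_r(\tau_i)\,m_r(\tau_l)\,\Sigma_{il}^{\,r}.$$
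*Then*
$$b_j(X,k)\ge\frac{\Delta\,\theta}{k^{-1}\sum_{i\ne j}|\tau_i|+D/2}.$$

The measures come from the classical duality between moment matching and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011; see also Polyanskiy and Wu, 2019).

**Lemma 2.2.** *For every integer $q\ge1$ and every $x>0$, there is a measure $\tau^x$ such that*
$$|\tau^x|\le1,\qquad m_1(\tau^x)=\frac1{4qx},\qquad m_r(\tau^x)=0\ \ (2\le r\le q),\qquad Q(\tau^x)\le\frac e{\Psi(x)}.$$

For $R>0$, define
$$\omega_j(R)=\max\Big\{\beta_j:\|X\beta\|\le1,\ \sum_{i\ne j}|\beta_i|\le R\Big\}=\min_{\langle u,X_j\rangle=1}\Big\{\|u\|+R\max_{i\ne j}|\langle u,X_i\rangle|\Big\}.\tag{2}$$
Both expressions equal the largest $\theta$ such that $\theta X_j$ lies in the sum of the unit ball and $R\,{\rm conv}(\pm X_i,\ i\ne j)$. The first is the modulus of Donoho (1994) for an $\ell^1$ ball. The second is the trade-off between variance and bias used to debias the Lasso.

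**Theorem 2.3.** *For every design $X$, every $j$ and every $k$,*
$$b_j(X,k)\ge\frac\Delta2\,\omega_j\bigg(\frac k{4\sqrt{\log(ek^2)}}\bigg).$$

**Comments**

1. For inference on one coefficient, $k$-sparsity is never more informative, up to constants, than an $\ell^1$ bound of order $\sigma k/\sqrt{\log (ek)}$ on the other coefficients.

2. Suppose that the restricted eigenvalue of $X$ is bounded below. The Lasso $\tilde\beta$ then satisfies $\|\tilde\beta-\beta\|_1\le C\sigma k\sqrt{\log p}$ with high probability (Bickel et al., 2009). The estimator $\tilde\beta_j+\langle u,Y-X\tilde\beta\rangle$, with $u$ optimal in (2), gives $b_j\le C\omega_j(k\sqrt{\log p})$. Since $\omega_j(tR)\le t\,\omega_j(R)$ for $t\ge1$, the debiased Lasso is optimal within a factor $O(\log p)$ for each such design and each variable.

### 2.2 The high-dimensional case

When $p\ge2n$, linear algebra alone forces the thresholds to be large.

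**Theorem 2.4.** *Let $k\ge\sqrt n$. For every design $X$, the inequality*
$$b_j(X,k)\ge\frac\Delta{22}\,\frac k{\sqrt{n\log(ek^2/n)}}\tag{3}$$
*holds for all indices $j$, with fewer than $2n$ exceptions. In particular, if $p\ge2n$, then $b(X,k)$ is at least the right side of (3).*

**Comments**

1. If $p\ge2n$, tests or intervals at the parametric rate exist for all coefficients only if $k=O(\sqrt n)$. This holds even if the statistician chooses the design, knows $\sigma$ and has unlimited computing time.

2. Exceptions must be allowed, since $n-1$ columns may each be orthogonal to all the others. The order of (3), logarithm included, cannot be improved for $k$ up to any fixed power of $n$ below $1$. Theorem 4.1 shows that it is attained with $p$ proportional to $n$.

3. In the ordered case $J\subset\{1,\dots,k\}$. If these columns are well conditioned, least squares detects coefficients of order $\sigma\sqrt{\log (ek)}$. Not knowing the order therefore costs a power of $n$ once $k$ exceeds $\sqrt n$ by a power of $n$.

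4. The rate in (3) is known for one special design, the intercept together with the identity matrix. There the problem is to estimate an empirical null (Cai and Jin, 2010; Carpentier et al., 2021; Kotekal and Gao, 2024).

## 3 Nearly orthogonal designs

We now remove the logarithmic gap left by Theorem 2.3. Fix $\kappa\in(0,1)$ and $q=\lceil1/\kappa\rceil$. From here on, $c$, $C$ and $p_0$ denote positive constants that depend only on $\kappa,\alpha,\gamma$.

### 3.1 The procedure

Linear debiasing bounds the remaining bias by its worst case. We instead estimate that bias, coordinate by coordinate. This requires functions that are close to the identity in expectation and orthogonal to all polynomials of low degree. The second property makes the estimates almost uncorrelated, even when $p>n$.

For $x<1$, let
$$f_x(z)=z\,\mathbf 1_{|z|>4/x}-P_x(z)\,\mathbf 1_{|z|\le1},$$
where $P_x$ is the unique polynomial of degree at most $3q$ such that $\mathbb Ef_x(Z)H_r(Z)=0$ for all $r\le3q$. For $x\ge1$, let
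$$f_x(z)=z-\frac1x\sum_{l=1}^{2q}c_l\,e^{w_l^2/2}\sin(w_lz),\qquad w_l=\frac{lx}{2q}.$$
The $c_l$ solve the Vandermonde system expressing that $\sum_lc_l\sin(ly/2q)=y+O(y^{4q+1})$ as $y\to0$. The first form adapts thresholding estimators of linear functionals (Collier et al., 2017). The second adapts Fourier estimators of an empirical null (Cai and Jin, 2010).

**Lemma 3.1.** *Let $0<\eta\le\min(1/10,x^{-2})$, $|s-1|\le\eta$ and $F=f_x(a+sZ)$.*

*(a) For every real $a$, $\ |\mathbb EF-a|\le C/x$ and ${\rm Var}\,F\le C(1+\Psi(x))/x^2$.*

*(b) If $|a|\le\eta$, then $\mathbb EF^2\le C\Psi(x)/x^2$, and $|\mathbb EFH_r(Z)|\le C\eta^q\,\Psi(x)^{1/2}/x$ for $0\le r\le q$.*

The procedure has two steps. The first computes pilot estimates $(\tilde\beta,\tilde\sigma)$ from independent data. We call them *accurate* if
$$\tilde\beta\in\Theta_k,\qquad\|\tilde\beta-\beta\|\le25\,\sigma\sqrt{k\log p},\qquad|\sigma/\tilde\sigma-1|\le p^{-\kappa/2}.$$
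The second step takes a vector $u$ with $\langle u,X_j\rangle=1$, sets $\xi_i=\langle u,X_i\rangle$ for $i\ne j$, and computes
$$\hat\beta_j=\tilde\beta_j+\langle u,Y-X\tilde\beta\rangle-\tilde\sigma\sum_{i\ne j}\xi_i\,f_{x_i}\bigg(\frac{\langle X_i,Y-X\tilde\beta\rangle}{\tilde\sigma}\bigg).\tag{4}$$
Here $0<x_i\le\sqrt{3\log p}$, and indices with $\xi_i=0$ are omitted throughout.

**Lemma 3.2.** *Assume that $\delta_{3k}\le p^{-\kappa}$, $p\ge p_0$ and $\beta\in\Theta_k$, and fix accurate pilot values. Put $\lambda=\max_i|\xi_i|/x_i$ and $V^2=\sum_i\xi_i^2\Psi(x_i)/x_i^2$. Then*
$$\hat\beta_j-\beta_j=\langle u,\epsilon\rangle-\tilde\sigma(B+G),$$
*where $G$ is the sum in (4) minus its mean, $B$ is deterministic, and*
$$|B|\le C(k\lambda+V),\qquad\mathbb EG^2\le C(k\lambda^2+V^2).$$

### 3.2 The exact threshold with known variance

The function $\Psi$ is increasing. It is also convex, since $\Psi''/\Psi=4x^2+2+8x^{-2}-6x^{-4}+4x^{-6}>0$. It therefore defines an Orlicz norm
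$$\|\xi\|_{\Psi,k}=\inf\Big\{\lambda>0:\sum_i\Psi(|\xi_i|/\lambda)\le k^2\Big\}.$$
Replacing the sup-norm in (2) by this norm gives the convex program
$$\Omega_j(X,k)=\min_{\langle u,X_j\rangle=1}\Big\{\|u\|+k\,\big\|(\langle u,X_i\rangle)_{i\ne j}\big\|_{\Psi,k}\Big\}.$$

**Theorem 3.3.** *(i) If $|\Sigma_{il}|\le p^{-\kappa}$ for all $i\ne l$, then for every $j$ and $k$,*
$$b_j(X,k)\ge\frac\Delta{12q}\,\Omega_j(X,k).$$
*(ii) If $\delta_{3k}\le p^{-\kappa}$ and $p\ge p_0$, then for every $j$,*
$$c\,\Omega_j(X,k)\le b_j(X,k)\le C\,\Omega_j(X,k).$$
*Moreover, there is a confidence interval for $\beta_j$ of length $C\sigma\Omega_j(X,k)$ and level $1-\alpha$ on $\Theta_k$.*

**Comments**

1. Suppose that $\xi$ has $N$ entries of size $\mu$ and no other nonzero entry. Then $\|\xi\|_{\Psi,k}$ is of order $\mu\sqrt{\log(eN/k^2)}$ if $N\ge k^2$, and of order $\mu/\sqrt{\log(ek^2/N)}$ if $N\le k^2$. The norm thus interpolates between the two bounds of Section 2.1.

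2. The proof uses best subset least squares as the pilot. Any $k$-sparse estimator with the same rate would do, for example the Lasso truncated to its $k$ largest entries. The procedure then involves only convex optimization.

## 4 Gaussian designs

Let the columns of $X$ be independent standard Gaussian vectors, normalized to length $1$, as in the simulations of Rohart (2011). The design is drawn once and then held fixed. Define
$$\psi(n,p,k)=\begin{cases}1+\dfrac k{\sqrt n}\,\log\dfrac{ep}{k^2}&\text{if }k^2\le p,\\[3mm]\dfrac k{\sqrt n}\,\sqrt{\dfrac{\log(p/n)}{\log(k^2/n)}}&\text{if }k^2>p.\end{cases}$$

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $C_0n\le p\le n^{1/\kappa}$ and $1\le k\le n^{1-\kappa}$. With probability tending to $1$ as $n\to\infty$, the design satisfies*
$$c\,\psi\le b_j(X,k)\le C\,\psi\qquad\text{for all }j.$$
*If in addition $k^2\le p^{1-\kappa}$ or $k^2\ge p^{1+\kappa}$, it also satisfies*
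$$c\big(\sqrt{\log p}+\psi\big)\le b(X,k)\le C\big(\sqrt{\log p}+\psi\big).$$
*Both upper bounds are attained by procedures that do not use $\sigma$.*

**Comments**

1. For $k^2\le p^{1-\kappa}$, the threshold $b_j$ is of order $1+k\log p/\sqrt n$, and linear debiasing is optimal. For $k^2\ge p^{1+\kappa}$, the threshold is smaller than this by a factor of order between $\log p$ and $(\log p)^{3/2}$.

2. If error probabilities are averaged over $X$, the threshold for one variable stays bounded throughout this range (Cai and Guo, 2017). No procedure can make that guarantee conditional on the design. Once $\psi$ is large, the realized design admits sparse vectors $\beta$ for which the guarantee fails.

## 5 Conclusion

Control of false selections without a condition on the signal is possible for non-ordered variables, but beyond $k\asymp\sqrt n$ it has a cost for every design with $p\ge2n$. For nearly orthogonal designs this cost is given by $\Omega_j$, up to constants.

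Two gaps remain. For correlated designs satisfying only a restricted eigenvalue condition, we locate $b_j$ within a factor $\log p$. For Gaussian designs, the exact order of the familywise threshold $b$ is left open when $k^2=p^{1+o(1)}$.

## References

Armstrong, T., Kolesár, M. and Kwon, S. (2020). Bias-aware inference in regularized regression models. arXiv:2012.14823.

Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* 31.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Cai, T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Cai, T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

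Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.

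Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv preprint.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rohart, F. (2011). Multiple hypotheses testing for variable selection. arXiv preprint.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. *Ann. Statist.* 37.

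Zhang, C.-H. and Zhang, S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

## A Proofs

We use two standard identities. If $Z,Z'$ are jointly Gaussian and standard, with correlation $\rho$, then
$$e^{aZ-a^2/2}=\sum_{r\ge0}\frac{a^r}{\sqrt{r!}}H_r(Z),\qquad\mathbb EH_r(Z)H_{r'}(Z')=\mathbf 1_{r=r'}\,\rho^r.\tag{5}$$
If $|\Sigma_{il}|\le p^{-\kappa}$ for $i\ne l$, bounding row sums gives
$$\|\Sigma^{\circ r}\|_{\rm op}\le1+p^{1-\kappa r}\le2\qquad(r\ge q).\tag{6}$$
This applies in particular when $\delta_{3k}\le p^{-\kappa}$.

**Proof of Lemma 2.1.** Take $\sigma=1$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Let $\tau_i=\tau_i^+-\tau_i^-$ be the Jordan decomposition.

For $t\in[0,1]$, draw independent Poisson processes on $\mathbb R$ with intensities $(1-t)\tau_i^-+t\tau_i^+$, for $i\ne j$. Let $\beta_i$ be the sum of the points of the $i$-th process, and let $\beta_j=t\theta$. Denote by $\Lambda_t$ the law of $X\beta$, and by $P_t=\Lambda_t*\varphi$ the law of $Y$.

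The characteristic functions satisfy $\hat\Lambda_t=\hat\Lambda_0e^{tL}$, where
$$L(z)=\mathrm i\theta\langle z,X_j\rangle+\sum_{i\ne j}\int\big(e^{\mathrm ia\langle z,X_i\rangle}-1\big)\,\tau_i(da).$$
The function $L\hat\varphi$ is the Fourier transform of $\Gamma\varphi$, where
$$\Gamma(y)=\theta\langle X_j,y\rangle+\sum_{i\ne j}\int\big(e^{a\langle X_i,y\rangle-a^2/2}-1\big)\,\tau_i(da).$$
Integrating $\partial_t\hat P_t=\hat\Lambda_tL\hat\varphi$ and using uniqueness of Fourier transforms, we obtain
$$P_1-P_0=\int_0^1\Lambda_t*(\Gamma\varphi)\,dt.$$
Convolution with a probability measure does not increase the $L^1$ norm, and (5) gives $\int\Gamma^2\varphi=D^2$. Hence ${\rm TV}(P_0,P_1)\le\frac12\int|\Gamma|\varphi\le D/2$.

We have $\beta\in\Theta_k$ unless the processes contain at least $k$ points in total. By Markov's inequality, the probabilities of this event at $t=0$ and $t=1$ add up to at most $\sum_i|\tau_i|/k$. A test of level $\alpha$ with power $1-\gamma$ at $\beta_j=\theta$ therefore forces
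$$\Delta\le k^{-1}\sum_i|\tau_i|+D/2.$$
For $b>b_j(X,k)$, apply this after multiplying $\theta$ and every $\tau_i$ by $b/\theta$. The right side is multiplied by $b/\theta$, and the lemma follows. ∎

**Proof of Lemma 2.2.** Let $N=q+\lfloor x^2\rfloor$ and $A=N/(4qx)$. Bernstein's inequality states that $|P'(0)|\le(N/A)\max_{[-A,A]}|P|$ for every polynomial $P$ of degree at most $N$. By the Hahn–Banach and Riesz theorems, there is a measure $\tau^x$ on $[-A,A]$ with $|\tau^x|\le1$ and $\int P\,d\tau^x=(A/N)P'(0)$ for all such $P$. It has the stated moments, and
$$Q(\tau^x)\le\sum_{r>N}A^{2r}/r!.$$

If $x<1$, then $A=1/(4x)$ and $Q(\tau^x)\le e^{1/x^2}\le e/\Psi(x)$.

If $x\ge1$, then $x^2\le N\le(q+1)x^2$, so $A^2\le N/8\le N/e^2$. Using $r!\ge(r/e)^r$, we get
$$Q(\tau^x)\le\sum_{r>N}e^{-r}\le e^{-x^2}\le1/\Psi(x).\qquad∎$$

**Proof of Theorem 2.3.** Take $q=1$ and $x^2=\log(ek^2)$, so that $\Psi(x)\ge e^{x^2-1}=k^2$. Let $v$ attain the maximum in (2) for $R=k/(4x)$. Put $\theta=v_j$ and $\tau_i=4xv_i\tau^x$.

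Then $m_1(\tau_i)=v_i$ and $\sum_i|\tau_i|\le k$. Since $|\Sigma_{il}|\le1$,
$$D^2\le\|Xv\|^2+k^2Q(\tau^x)\le1+e\le4.$$
Lemma 2.1 gives $b_j\ge\Delta\theta/2$. ∎

**Proof of Theorem 2.4.** It suffices to show that every set $T$ of $2n$ indices contains one that satisfies (3).

Take $q=1$ and $x^2=\log(ek^2/n)$, so that $Q(\tau^x)\le en/k^2$. Define
$$K=\frac{k^2}{en}\sum_{r\ge2}\frac{m_r(\tau^x)^2}{r!}\,\Sigma_{TT}^{\circ r}.$$
This matrix is positive semidefinite by Schur's product theorem, and its diagonal entries are at most $1$.

Let $\Pi$ be the orthogonal projector of $\mathbb R^T$ onto $\ker X_T$. Then ${\rm tr}\,\Pi\ge n$ and ${\rm tr}(\Pi K\Pi)\le{\rm tr}\,K\le2n$. Consequently
$$\sum_{j\in T}\big(1+(\Pi K\Pi)_{jj}\big)\le4n\le4\sum_{j\in T}\Pi_{jj},$$
and some $j\in T$ satisfies $1+(\Pi K\Pi)_{jj}\le4\Pi_{jj}$.

For this $j$, put $w=\Pi e_j/\Pi_{jj}$. Then $X_Tw=0$, $w_j=1$, and
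$$\|w\|^2=\frac1{\Pi_{jj}}\le4,\qquad w^TKw\le\frac{4\Pi_{jj}-1}{\Pi_{jj}^2}\le4.$$
The triangle inequality for the seminorm defined by $K$ gives $(w-e_j)^TK(w-e_j)\le9$.

Set $\theta=k/(4x\sqrt n)$. Set $\tau_i=(k/\sqrt n)\,w_i\tau^x$ for $i\in T\setminus\{j\}$, and $\tau_i=0$ for $i\notin T$. Then $m_1(\tau_i)=\theta w_i$ for $i\in T\setminus\{j\}$, so the first term of $D^2$ vanishes. The second term equals $e\,(w-e_j)^TK(w-e_j)\le9e$. Also
$$k^{-1}\sum_i|\tau_i|\le\|w\|_1/\sqrt n\le2\sqrt2.$$
Since $4(2\sqrt2+\frac32\sqrt e)<22$, Lemma 2.1 gives (3). ∎

**Proof of Lemma 3.1.** *The case $x<1$.* Let $f^0(z)=z\mathbf 1_{|z|>4/x}$. If $|a|\le\eta$, then $|a+sZ|>4/x$ implies $|Z|>2/x$. Therefore
$$\mathbb Ef^0(a+sZ)^2\le e^{-1/x^2}\,\mathbb E\big[(a+sZ)^2e^{Z^2/4}\big]\le C\Psi(x).$$
The coefficients of $P_x$ are fixed linear functions of the numbers $\mathbb Ef^0(Z)H_r(Z)$, $r\le3q$. Hence $|P_x|\le C\Psi(x)^{1/2}\le C$ on $[-1,1]$. This proves the first bound in (b). It also gives $|f_x(z)-z|\le C/x$ for all $z$, which proves (a).

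*The case $x\ge1$.* We have
$$\mathbb EF=a-\frac1x\sum_lc_l\,e^{w_l^2(1-s^2)/2}\sin(w_la),$$
and $w_l^2|1-s^2|\le3$. This bounds the bias. The variance and second moment bounds follow from $|f_x(z)-z|\le C\Psi(x)^{1/2}/x$ and $\Psi(x)\ge x^2$.

For $s=1$, the display is $O(a^{4q+1})$ as $a\to0$. By (5), $\mathbb Ef_x(a+Z)=\sum_ra^r\,\mathbb E[f_x(Z)H_r(Z)]/\sqrt{r!}$. So $f_x$ is orthogonal to the polynomials of degree at most $3q$ in this case too.

*The Hermite coefficients.* Let $\varphi$ now denote the density of $Z$. In both cases $\mathbb EFH_r(Z)=\mathbb Ef_x(Z)W_{a,s}(Z)$, where
$$W_{a,s}(y)=H_r\Big(\frac{y-a}s\Big)\frac{\varphi((y-a)/s)}{s\,\varphi(y)}.$$
The map $(a,s)\mapsto W_{a,s}$ is smooth with values in $L^2(\varphi)$ for $0<s<\sqrt2$. Its derivatives of order less than $q$ at $(0,1)$ are polynomials of degree at most $r+2q\le3q$, hence orthogonal to $f_x$. Taylor's formula and the Cauchy–Schwarz inequality give
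$$|\mathbb EFH_r(Z)|\le C\eta^q\big(\mathbb Ef_x(Z)^2\big)^{1/2}.$$
Together with the first bound in (b), this completes the proof. ∎

**Proof of Lemma 3.2.** Put $\eta=p^{-\kappa/2}$, $s=\sigma/\tilde\sigma$, $d=(\beta-\tilde\beta)/\tilde\sigma$ and $\zeta=(\Sigma-I)d$. For $p\ge p_0$ we have $\eta\le1/10$, $\eta x_i^2\le1$ and $\eta x_i\le1$.

The variables $Z_i=\langle X_i,\epsilon\rangle/\sigma$ are standard Gaussian with correlation matrix $\Sigma$. With $F_i=f_{x_i}(d_i+\zeta_i+sZ_i)$, formula (4) becomes
$$\hat\beta_j-\beta_j=\langle u,\epsilon\rangle-\tilde\sigma\sum_{i\ne j}\xi_i(F_i-d_i).$$
Let $B$ be the mean of this last sum.

Let $S$ consist of the support of $d$ and the indices of the $k$ largest $|\zeta_i|$. Then $|S|\le3k$ and $\zeta_S=(\Sigma_{SS}-I)d_S$. For $p\ge p_0$,
$$\|\zeta_S\|\le Cp^{-\kappa}\sqrt{k\log p}\le\eta\sqrt k.$$
It follows that $\|\zeta_S\|_1\le2\eta k$, and that $|\zeta_i|\le\eta$ outside $S$. The index $j$ is omitted from the sums below.

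*Indices in $S$.* By Lemma 3.1(a) and $|\xi_i|\le\lambda x_i$,
$$\sum_{i\in S}|\xi_i|\,|\mathbb EF_i-d_i|\le\sum_{i\in S}\big(C\lambda+\lambda x_i|\zeta_i|\big)\le Ck\lambda.$$
Taking an entrywise product with a correlation matrix does not increase the operator norm of a positive semidefinite matrix. So $\|\Sigma_{SS}^{\circ r}\|_{\rm op}\le2$ for all $r\ge1$. By (5) and Lemma 3.1(a),
$${\rm Var}\sum_{i\in S}\xi_iF_i\le2\sum_{i\in S}\xi_i^2\,{\rm Var}\,F_i\le C(k\lambda^2+V^2).$$

*Indices outside $S$.* Here $d_i=0$ and Lemma 3.1(b) applies. Expand each $F_i$ in the $H_r(Z_i)$. By the triangle inequality, the terms of degree at most $q$ in $\sum_{i\notin S}\xi_iF_i$ have $L^2$ norm at most
$$C\eta^q\sum_i|\xi_i|\,\Psi(x_i)^{1/2}/x_i\le C\eta^q\sqrt p\,V\le CV.$$
By (5) and (6), the remaining terms have second moment at most $2\sum_{i\notin S}\xi_i^2\,\mathbb EF_i^2\le CV^2$. Both the mean and the standard deviation of this part are therefore at most $CV$ in absolute value. Adding the two parts proves the lemma. ∎

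**Proof of Theorem 3.3.** *(i)* Consider the families $(\tau_i)_{i\ne j}$ that satisfy
$$m_r(\tau_i)=0\ \ (2\le r\le q),\qquad\sum_i|\tau_i|\le k,\qquad\sum_iQ(\tau_i)\le e.$$
Let $\mathcal K\subset\mathbb R^n$ be the set of the corresponding vectors $\sum_im_1(\tau_i)X_i$. It is convex and symmetric.

Take $u\in\mathbb R^n$, and put $\xi_i=\langle u,X_i\rangle$ for $i\ne j$ and $\lambda=\|\xi\|_{\Psi,k}$. If $\lambda>0$, let $x_i=|\xi_i|/\lambda$, so that $\sum_i\Psi(x_i)=k^2$. Choose
$$\tau_i={\rm sign}(\xi_i)\,k^{-1}\Psi(x_i)\,\tau^{x_i},$$
with $\tau_i=0$ if $\xi_i=0$. By Lemma 2.2 this family satisfies the three constraints, and
$$\sum_im_1(\tau_i)\,\xi_i=\frac\lambda{4qk}\sum_i\Psi(x_i)=\frac{k\lambda}{4q}.$$

Let $\mathcal B$ be the Euclidean unit ball and $\theta=\Omega_j/(4q)$. For every $u$, the support function of $\mathcal K+\mathcal B$ at $u$ is thus at least
$$\frac{k\lambda}{4q}+\|u\|\ge\theta\,|\langle u,X_j\rangle|.$$
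By the separation theorem, $-\theta X_j$ lies in the closure of $\mathcal K+\mathcal B$. Some admissible family therefore satisfies $\|\theta X_j+\sum_im_1(\tau_i)X_i\|\le2$. For this family, (6) gives $D^2\le4+2e\le16$. Lemma 2.1 yields $b_j\ge\Delta\theta/3$.

*(ii)* The lower bound follows from (i). For the upper bound we use the standard device of splitting the noise. Draw an independent $\epsilon'\sim\mathcal N_n(0,\sigma^2I_n)$. Then $Y+\epsilon'$ and $Y-\epsilon'$ are independent, and both follow (1) with noise level $\tilde\sigma=\sqrt2\,\sigma$.

Let $\tilde\beta$ be the least squares estimator over $\Theta_k$ computed from $Y+\epsilon'$, and put $h=\tilde\beta-\beta$. Since $\delta_{2k}\le1/2$,
$$\tfrac12\|h\|^2\le\|Xh\|^2\le2\sqrt{2k}\,\|X^T(\epsilon+\epsilon')\|_\infty\|h\|.$$
With probability at least $1-2/p$, the sup-norm is at most $2\tilde\sigma\sqrt{\log p}$, and then
$$\|h\|\le12\,\tilde\sigma\sqrt{k\log p}.\tag{7}$$
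On this event the pilot is accurate.

Apply (4) to $Y-\epsilon'$, with $u$ attaining $\Omega_j$ and $x_i=|\xi_i|/\|\xi\|_{\Psi,k}$. This choice is allowed, since $\Psi(x_i)\le k^2$ implies $x_i^2\le\log(ek^2)\le3\log p$. In Lemma 3.2 we then have $\lambda=\|\xi\|_{\Psi,k}$ and $V=k\lambda$. Given an accurate pilot, the root mean squared error of $\hat\beta_j$ is therefore at most $C\sigma(\|u\|+k\lambda)=C\sigma\Omega_j$.

By Chebyshev's inequality, $|\hat\beta_j-\beta_j|\le C'\sigma\Omega_j$ with probability at least $1-\min(\alpha,\gamma)$, uniformly on $\Theta_k$. This gives the interval. Rejecting when the interval excludes $0$ gives $b_j\le2C'\Omega_j$. ∎

**Proof of Theorem 4.1.** *Step 1: properties of the design.* If $C_0$ is large enough, the following hold with probability tending to $1$.

(G1) We have $\delta_2\le C\sqrt{\log p/n}$ and $\delta_{3k}\le C\sqrt{k\log p/n}$. Also $\delta_{m+1}\le1/2$ for some integer $m\ge cn/\log(p/n)$.

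Indeed, a Gaussian matrix scaled by $n^{-1/2}$ satisfies $\delta_s\le\delta$ with probability at least $1-\varepsilon$ once $n\ge C\delta^{-2}(s\log(ep/s)+\log(2/\varepsilon))$ (Foucart and Rauhut, 2013, Theorem 9.2). Normalizing the columns replaces $\delta$ by at most $2\delta/(1-\delta)$. In particular, for large $n$, Section 3 applies with $\kappa^2/3$ in place of $\kappa$, and $q$ below refers to this exponent.

(G2) There is an absolute constant $C_1$ such that, for all unit vectors $u$, all $j$ and all $y>0$ with $1\le y^2\le\log(p/n)/(4C_1)$,
$$\#\{i\ne j:\sqrt n\,\langle u,X_i\rangle\ge y\}\ge p\,e^{-C_1y^2}.$$

Indeed, each of these events has probability at least $\mathbb P(Z\ge2y)-\mathbb P(\chi_n^2>4n)\ge2e^{-C_1y^2}$. Half-spaces have VC dimension $n+1$. Their empirical frequencies are therefore uniformly within an absolute multiple of $\sqrt{n/p}$ of their probabilities (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). For $p/n\ge C_0$, this error plus $1/p$ is at most $(n/p)^{1/4}\le e^{-C_1y^2}$. We also take $C_0$ large enough for $y=1$ to be allowed.

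(G3) For all $j$, $\ \sum_{i\ne j}\exp(n\Sigma_{ij}^2/16)\le2p$.

Indeed, the even moments of $\sqrt n\,\Sigma_{ij}$ are at most those of $Z$. For fixed $j$ the summands are independent, with mean less than $1.1$ and bounded fourth moment. The bound thus fails with probability $O(p^{-2})$ for each $j$.

*Step 2: lower bounds.* Let $\langle u,X_j\rangle=1$, so that $\|u\|\ge1$, and put $\ell=\sqrt n\,\|\xi\|_{\Psi,k}$. By (G2), for every allowed $y$,
$$\Psi(y/\ell)\le k^2e^{C_1y^2}/p.\tag{8}$$

If $k^2>p$, take the largest allowed $y$. The right side of (8) is then at most $k^2/n$, so $y^2/\ell^2\le\log(ek^2/n)$. This gives $\Omega_j\ge c\psi$.

If $k^2\le p$, put $M=\log(p/\max(n,k^2))$.

* When $M\ge4C_1$, take $y^2=M/(4C_1)$. Then (8) gives $\exp(-\ell^2/y^2)\le e^{-3M/4}$, so $\ell\ge cM$.
* When $M<4C_1$, take $y=1$. Then (8) gives $\ell\ge c$.

Hence $\Omega_j\ge1+ck(1+M)/\sqrt n$. Now $\log(ep/k^2)=1+M+\log_+(n/k^2)$ and $(k/\sqrt n)\log_+(n/k^2)\le1$. So again $\Omega_j\ge c\psi$.

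Theorem 3.3(i) now gives $b_j\ge c\psi$ for all $j$, and hence $b(X,k)\ge c\psi$. Finally, let $b>b(X,k)$. Under $\beta=b\sigma e_j$, the corresponding estimator returns $\hat J=\{j\}$ with probability at least $\Delta$. Fano's inequality gives $\Delta\log p\le b^2/2+\log2$, so $b(X,k)\ge c\sqrt{\log p}$.

*Step 3: the bound $\Omega_j\le C\psi$.* For $\ell\ge6$ and $y>0$, we have $y^2/32+\ell^2/y^2\ge\ell/3$. Therefore $\Psi(y/\ell)\le\exp(y^2/16-\ell/3)$. Taking $u=X_j$ and using (G3), we obtain
$$\Omega_j\le1+\frac k{\sqrt n}\Big(6+3\log_+\frac p{k^2}\Big).$$
This is at most $C\psi$ when $k^2\le p^2/n$.

For larger $k$, let $v$ be feasible in the maximum in (2). Sort its coordinates other than $j$ by decreasing absolute value, and cut them into blocks $T_1,T_2,\dots$ of size $m$. Then $\sum_{l\ge2}\|v_{T_l}\|\le R/\sqrt m$, and (G1) gives
$$|v_j|/\sqrt2\le\|Xv_{\{j\}\cup T_1}\|\le1+\sqrt{3/2}\,R/\sqrt m.$$
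Thus $\omega_j(\sqrt m)\le4$. By (2), there is a vector $u$ with
$$\langle u,X_j\rangle=1,\qquad\|u\|\le4,\qquad\|\xi\|_\infty\le4/\sqrt m\le C\sqrt{\log(p/n)/n}.\tag{9}$$
Since $\Psi(x)\le e^{x^2}$, we have $\|\xi\|_{\Psi,k}\le\|\xi\|_\infty/\sqrt{\log(k^2/p)}$. When $k^2>p^2/n$, we also have $\log(k^2/p)\ge\frac12\log(k^2/n)$. Hence $\Omega_j\le C\psi$ in this case too.

*Step 4: one variable, with unknown variance.* Split the rows into two halves. With probability tending to $1$, all half-columns have norms in $[1/2,1]$. After normalization, each half is a design of the same kind with about $n/2$ rows. Steps 1 and 3 apply to it, and $\psi$ changes by at most a constant factor. The coefficients are rescaled by known factors in $[1/2,1]$.

On the first half, let $\tilde\beta$ be the least squares estimator over $\Theta_k$, and let $\tilde\sigma^2$ be its mean squared residual. The argument for (7) and the concentration of the $\chi^2$ distribution show that, with probability tending to $1$ uniformly on $\Theta_k$,
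$$\|\tilde\beta-\beta\|\le24\,\sigma\sqrt{k\log p},\qquad|\sigma/\tilde\sigma-1|\le C\sqrt{k\log p/n}.$$
This pilot is accurate and independent of the second half. From now on, $X$, $Y$, $\epsilon$ and $\beta$ refer to the normalized second half.

Apply (4) as in the proof of Theorem 3.3(ii), and reject when $|\hat\beta_j|>C\tilde\sigma\psi$. This proves $b_j\le C\psi$ without using $\sigma$.

*Step 5: all variables.* It suffices to construct estimators such that, with probability tending to $1$ uniformly on $\Theta_k$,
$$\max_j|\hat\beta_j-\beta_j|\le C\tilde\sigma\big(\sqrt{\log p}+\psi\big).\tag{10}$$
We then take $\hat J$ to be the set of $j$ for which $|\hat\beta_j|$ exceeds the right side.

If $k^2\le p^{1-\kappa}$, take $\hat\beta=\tilde\beta+X^T(Y-X\tilde\beta)$. With probability tending to $1$,
$$\|\hat\beta-\beta\|_\infty\le\|X^T\epsilon\|_\infty+\delta_2\|\tilde\beta-\beta\|_1\le C\sigma\big(\sqrt{\log p}+k\log p/\sqrt n\big).$$
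This gives (10).

If $k^2\ge p^{1+\kappa}$, put $\nu=8/\kappa$. Use (4) with $u$ from (9) and all $x_i$ equal to $x$, where $x^2=\kappa\log p/(8\nu)$. For large $n$ we have $x\ge1$. In Lemma 3.2,
$$k\lambda\le C\psi,\qquad V^2\le p\,e^{x^2}\lambda^2\le k^2\lambda^2.$$
Given an accurate pilot, it follows that $|B|\le C\psi$ and $\mathbb EG^2\le Cp\,e^{x^2}\lambda^2$.

Let $G_r$ be the component of $G$ of Hermite degree $r$. For $r\ge2$, Gaussian integration by parts shows that the $r$-th Hermite coefficient of $\xi_if_x(a+sZ)$ is at most $C\lambda(2x)^r/\sqrt{r!}$ in absolute value, for every $a$. By (6),
$$\mathbb EG_r^2\le Cp\lambda^2(2x)^{2r}/r!\qquad(r>q).$$
For $r\le q$ we use $\mathbb EG_r^2\le\mathbb EG^2$. Gaussian hypercontractivity (Nelson, 1973) states that $\|G\|_{L^\nu}^2\le\sum_r(\nu-1)^r\,\mathbb EG_r^2$ for $\nu\ge2$. Therefore
$$\|G\|_{L^\nu}^2\le Cp\lambda^2e^{4\nu x^2}\le Cp^{-\kappa/2}k^2\lambda^2.$$
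Markov's inequality gives $\mathbb P(|G|>k\lambda)\le Cp^{-2}$. Since $\|u\|\le4$, we also have $\mathbb P(|\langle u,\epsilon\rangle|>8\sigma\sqrt{\log p})\le2p^{-2}$. A union bound over $j$ proves (10). ∎
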